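# Sharp Logarithmic and Doubly Logarithmic Rates for a Synthetic Viscosity Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synthetic algorithm of Abkar and Shekarbaigi composes an equilibrium resolvent, two finite families of mappings and two nonexpansive mappings that are not averaged. We find the exact order of the smallest residual among its first $N$ iterates, in the worst case over all Hilbert spaces. We use a $b$-contraction, viscosity weights $c/(n+c+1)$ with $c(1-b)>1/2$, and inner coefficients bounded away from their limiting values. Put $\sigma=\arccos(b)/\pi$. For constant inner coefficients the order is $N^{-1/2}$ for strictly pseudo-contractive families and $(\log N)^{-\sigma}$ for strictly pseudo-nonspreading families. For variable coefficients it is $(\log\log N)^{-\sigma}$ in both cases. For demiclosed demicontractive families the algorithm converges strongly, to a point of a corrected solution set, but has no uniform rate.

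*2020 Mathematics Subject Classification.* 47H09; 47H10; 47J25.

*Keywords.* synthetic algorithm, equilibrium problem, demicontractive mapping, pseudo-nonspreading mapping, rate of convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. For $\Upsilon:C\times C\to\mathbb R$, write $EP(\Upsilon)$ for the set of $x\in C$ with $\Upsilon(x,y)\ge0$ for all $y\in C$. We always assume that $\Upsilon$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Fix $\kappa\in[0,1)$.

**Definition 1.1.** ([2]) A mapping $T:C\to C$ is *$\kappa$-demicontractive* if
$$\|Tx-p\|^2\le\|x-p\|^2+\kappa\|x-Tx\|^2,\qquad x\in C,\ p\in Fix(T).$$
For this class we also require $I-T$ to be demiclosed at zero: $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x=Tx$.

**Definition 1.2.** ([3, 4]) Put $B=I-T$ and suppose that, for all $x,y\in C$,
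$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|Bx-By\|^2+2\chi\langle Bx,By\rangle.\tag{1}$$
Then $T$ is *$\kappa$-strictly pseudo-contractive* if $\chi=0$, and *$\kappa$-strictly pseudo-nonspreading* if $\chi=1$.

We call these the two *strict classes*. Their members are $\kappa$-demicontractive and satisfy the demiclosedness requirement [4, 5].

Let $T_1,\dots,T_m,S_1,\dots,S_m:C\to C$ belong to one of the three classes. Let $Q,R:C\to C$ be nonexpansive, and let $f:C\to C$ be $b$-Lipschitz with $0\le b<1$. Building on Moudafi's viscosity method [6], Abkar and Shekarbaigi [1] proposed the following scheme, in which we take their linear operator to be the identity and their parameter $\gamma$ to be $1$:
$$\begin{cases}\Upsilon(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=\alpha_nu_n+\beta_nx_n+\sum_{i=1}^m\gamma_{n,i}T_iu_n,\\ w_n=\Lambda_{n,0}Qy_n+\sum_{i=1}^m\Lambda_{n,i}S_iQy_n,\\ x_{n+1}=a_nf(Rw_n)+(1-a_n)Rw_n.\end{cases}\tag{2}$$

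Theorem 3.1 of [1] asserts convergence to a point of the set $F$ of common fixed points of all $T_i,S_i,Q,R$ that lie in $EP(\Upsilon)$. This needs a correction. On $\mathbb R$, take $\Upsilon=0$, $T_i=S_i=I$, $Q=R=-I$ and $f\equiv1$. Then $F=\{0\}$, but $x_n\to1$. The appropriate set is the zero set $\Omega$ of the *residual*
$$\rho(x)=\|x-J_1x\|+\sum_i\|x-T_ix\|+\sum_i\|Qx-S_iQx\|+\|x-RQx\|,$$
where $J_r$ is the resolvent of $\Upsilon$. Always $F\subset\Omega$, with equality when $Q=I$.

The rate of convergence is examined in [1] only through numerical examples, and the theorems for the strict classes are obtained there as special cases of the demicontractive one. We ask: *what is the rate of (2), and does it distinguish the three classes?*

Fix $0<\epsilon<(1-\kappa)/(m+1)$. Our standing assumptions are as follows.

- **(A1)** $a_n=c/(n+c+1)$, where $c(1-b)>1/2$.
- **(A2)** The coefficients of $y_n$ and of $w_n$ are nonnegative and sum to one. The numbers $\alpha_n-\kappa$, $\Lambda_{n,0}-\kappa$, $\gamma_{n,i}$, $\Lambda_{n,i}$ are at least $\epsilon$, and $\epsilon\le r_n\le1/\epsilon$.
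- **(A3)** There is $p\in\Omega$ with $\|x_0-p\|\le1$ and $\|f(p)-p\|\le1-b$.

If $\Omega\ne\emptyset$, then (A3) can be arranged by a dilation. For each class, let $E_N^{\rm var}$ be the supremum of $\min_{n\le N}\rho(x_n)$ over all spaces and data satisfying these assumptions. Define $E_N^{\rm const}$ in the same way, with the coefficients in (A2) independent of $n$. Put $\sigma=\arccos(b)/\pi$. In this paper we prove that the exact orders as $N\to\infty$ are these.

| Class of $T_i,S_i$ | $E_N^{\rm const}$ | $E_N^{\rm var}$ |
|---|---|---|
| strictly pseudo-contractive | $N^{-1/2}$ | $(\log\log N)^{-\sigma}$ |
| strictly pseudo-nonspreading | $(\log N)^{-\sigma}$ | $(\log\log N)^{-\sigma}$ |
| demicontractive | $1$ | $1$ |

All four behaviours occur already for a constant $f$ and $a_n=1/(n+2)$, where $\sigma=1/2$. In particular, letting one coefficient alternate between two values can turn a polynomial iteration count into a doubly exponential one, even for linear nonexpansive mappings. All our lower bounds have $Q=I$, so they concern the original set $F$. The examples depend on $N$, and the two logarithmic ones are infinite-dimensional.

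For a single nonexpansive mapping, Sabach and Shtern [7] obtained the residual rate $O(1/n)$, and Lieder [8] found the sharp constant for Halpern's iteration. Rates for varying nonexpansive mappings appear in [9, 10, 11], under conditions that restrict how the mappings change with $n$. Convergence for averaged nonexpansive and nonspreading mappings is proved in [12], and quantitative forms of viscosity convergence theorems are given in [13]. The entry $N^{-1/2}$ follows from the technique of [7]. We know of no earlier result giving the other entries, or separating the three classes in this way.

We borrow the averaging argument of Baillon [14] and the use of approximate solution sets from Kohlenbach [15]. Lemma 2.5 is an auxiliary estimate of the quasi-orthogonality type studied in [16, 17, 18], and Lemma 4.2 uses the classical factorization of a Toeplitz symbol with one jump [19].

## 2. Preliminaries

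The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m,\kappa,\epsilon,b,c$. Put $X=\{x\in C:\|x-p\|\le1\}$ and $g=f-I$. Then $f(X)\subset X$, the mapping $g$ is $2$-Lipschitz, and
$$\langle g(x)-g(y),x-y\rangle\le-(1-b)\|x-y\|^2.\tag{3}$$

**Lemma 2.1.** ([20]) *For $x\in C$ and $r>0$ there is a unique $u=J_rx\in C$ with $\Upsilon(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $J_r$ is firmly nonexpansive, and $Fix(J_r)=EP(\Upsilon)$.*

Adding the inequalities for $r$ and $s$ gives $\|J_rx-J_sx\|\le\frac{|r-s|}r\|x-J_rx\|$. Hence $\|x-J_{r_n}x\|\asymp\|x-J_1x\|$.

Fix coefficients as in (A2), and let $u,y,w$ be the points computed from $x$ by (2). Define
$$Wx=Rw,\qquad d(x)=\big(x-u,\ (u-T_iu)_i,\ (Qy-S_iQy)_i\big)\in\mathcal H^{2m+1}.$$
For the coefficients of step $n$ we write $W_n$ and $d_n$.

**Lemma 2.2.** *The following hold.*

1. *In every class, $\|Wx-RQx\|\lesssim\|d(x)\|$ and $\rho(x)\lesssim\operatorname{dist}(x,\Omega)$. Moreover, $\Omega$ is closed and convex, and*
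$$\|Wx-z\|^2+\epsilon^2\|d(x)\|^2\le\|x-z\|^2,\qquad z\in\Omega.\tag{4}$$
2. *In the strict classes there are constants $c_1,C_1>0$ such that*
$$\|Wx-Wx'\|^2+c_1\|d(x)\|^2\le\|x-x'\|^2+C_1\|d(x')\|^2.\tag{5}$$
*If $\chi=0$, then $W$ is nonexpansive.*
3. *In the strict classes, $\|d_n(x)\|\asymp\|d(x)\|$, and*
$$\rho(x)\asymp\|d(x)\|+\|x-Wx\|,\qquad\rho(x)\lesssim\rho(x')+\|x-x'\|.$$

*Proof.* Let $\Delta$ denote the difference between a quantity computed from $x$ and the same quantity computed from $x'$. Firm nonexpansiveness gives $\|\Delta u\|^2\le\|\Delta x\|^2-\|\Delta(x-u)\|^2$. The identity for the squared norm of a convex combination and (1) then yield
$$\|\Delta y\|^2\le\|\Delta x\|^2-(1-\beta)\|\Delta(x-u)\|^2-(\alpha-\kappa)\sum_i\gamma_i\|\Delta(u-T_iu)\|^2+2\chi\sum_i\gamma_i\langle u-T_iu,u'-T_iu'\rangle.$$
The same computation applies to $w$. Since $Q$ and $R$ are nonexpansive,
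$$\|Wx-Wx'\|^2+\epsilon^2\|d(x)-d(x')\|^2\le\|x-x'\|^2+2\chi\|d(x)\|\|d(x')\|.$$
Young's inequality proves part 2.

If $x'\in\Omega$, then $d(x')=0$, and the computation needs only demicontractivity. This proves (4). It follows that $W$ is quasi-nonexpansive with $Fix(W)=\Omega$, so $\Omega$ is closed and convex [1, Lemma 2.11]. The bound on $\rho$ follows from $(1-\kappa)\|x-Tx\|\le2\|x-z\|$ for $z\in Fix(T)$. Also $\|Wx-RQx\|\le\|w-Qy\|+\|y-x\|\lesssim\|d(x)\|$.

Finally, (1) implies
$$(1-\kappa)\|Bx-By\|^2\le2\|x-y\|\|Bx-By\|+2\|Bx\|\|By\|,$$
and therefore $\|Bx\|\lesssim\|By\|+\|x-y\|$. Applying this in both directions to the pairs $x,u$ and $Qx,Qy$, we see that $\|d(x)\|$ is comparable to $\rho(x)-\|x-RQx\|$. Part 3 follows. □

**Lemma 2.3.** *Let $s_n,A,A',A''\ge0$. If*
$$s_{n+1}\le(1-(1-b)a_n)s_n+A(n+1)^{-3/2}+A'a_n+A''\qquad(n<N),$$
*then $s_N\lesssim(s_0+A)(N+1)^{-1/2}+A'+NA''$.*

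*Proof.* Iterate, using $\prod_{k=l}^{N-1}(1-(1-b)a_k)\lesssim\big(\frac{l+1}{N+1}\big)^{c(1-b)}$ and (A1). □

**Lemma 2.4.** *Let $Y$ be a convex set of diameter $O(1)$ in a Hilbert space. Let $W:Y\to Y$ and $d$ satisfy (5), with $\|d\|\lesssim1$. Let $\xi,\xi'$ be finitely valued random points of $Y$ whose laws are within $\eta$ in total variation, and suppose that $\mathbb E(\|d(\xi)\|+\|\xi'-W\xi\|)\le\eta$. Then $\bar\xi=\mathbb E\xi$ satisfies*
$$\|\bar\xi-W\bar\xi\|^2+\|d(\bar\xi)\|^2\lesssim\eta.$$

*Proof.* The hypotheses and (5) give
$$\mathbb E\|\xi-W\bar\xi\|^2\le\mathbb E\|W\xi-W\bar\xi\|^2+O(\eta)\le\mathbb E\|\xi-\bar\xi\|^2-c_1\|d(\bar\xi)\|^2+O(\eta).$$
The left side equals $\mathbb E\|\xi-\bar\xi\|^2+\|\bar\xi-W\bar\xi\|^2$. □

Define $\mu_h$ by $1-(1-\zeta)^{2\sigma}=\sum_{h\ge1}\mu_h\zeta^h$. Since $0<2\sigma\le1$, we have $\mu_h\ge0$, $\sum\mu_h=1$ and $\mu_1=2\sigma$.

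**Lemma 2.5.** *Let $z_1,\dots,z_L,f_1,\dots,f_L$ lie in a ball of radius one in a Hilbert space, with $\|f_i-f_j\|\le b\|z_i-z_j\|$. Then*
$$\frac{1-b}{4\pi}\sum_{i<L}\|z_i-z_{i+1}\|^2+\sum_{i<j}\mu_{j-i}\langle f_i-z_i,z_i-z_j\rangle\le12L^{1-2\sigma}.$$

*Proof.* Extend both sequences with period $L$, and put $(Dz)_i=\sum_h\mu_h(z_i-z_{i+h})$. Summing $i$ over one period, set
$$\mathcal E(z)=\sum_i\langle z_i,(Dz)_i\rangle=\tfrac12\sum_{i,h}\mu_h\|z_i-z_{i+h}\|^2.$$
Then $\mathcal E(f)\le b^2\mathcal E(z)$.

Under the unitary discrete Fourier transform, $D$ is multiplication by $(1-e^{\mathrm i\theta})^{2\sigma}$. For $0<\theta<2\pi$, this number has modulus $\ell^{2\sigma}$ and real part $\ell^{2\sigma}\omega$, where
$$\ell=|1-e^{\mathrm i\theta}|,\qquad\omega=\cos(\sigma(\pi-\theta))>b.$$
The zero frequency contributes nothing. By the Cauchy–Schwarz inequality,
$$\sum_i\langle f_i,(Dz)_i\rangle\le\mathcal E(f)^{1/2}\Big(\sum_\theta\frac{\ell^{2\sigma}}\omega\|\hat z\|^2\Big)^{1/2}\le\frac12\sum_\theta\ell^{2\sigma}\Big(\omega+\frac{b^2}\omega\Big)\|\hat z\|^2.$$
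Concavity of $\omega$ gives $\omega-b^2/\omega\ge\omega-b\ge(1-b)\ell/\pi$. Also $\ell^{2\sigma}\ge\ell/2$. Subtracting $\mathcal E(z)$, we obtain
$$\sum_i\langle f_i-z_i,(Dz)_i\rangle\le-\frac{1-b}{4\pi}\sum_i\|z_i-z_{i+1}\|^2.$$

It remains to remove the terms with $i+h>L$. Each of these inner products has modulus at most $4$. Their total weight is the coefficient of $\zeta^{L-1}$ in $(1-\zeta)^{2\sigma-2}$, which is $\prod_{l<L}\big(1+\frac{1-2\sigma}l\big)\le3L^{1-2\sigma}$. □

## 3. Main Results

Throughout, (A1)–(A3) hold and $N$ is large. We prove the upper bounds here and the lower bounds in Section 4. Write
$$v_n=W_nx_n,\qquad e_n=\|d_n(x_n)\|,\qquad\bar x_N=\frac1N\sum_{n=1}^Nx_n.$$

**Theorem 3.1.** *Let the $T_i,S_i$ be $\kappa$-demicontractive, with $I-T_i$ and $I-S_i$ demiclosed at zero. Then $x_n$ converges strongly to the unique point $q=P_\Omega f(q)$, and $\rho(x_n)\to0$. Nevertheless, for this class,*
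$$E_N^{\rm const}\asymp E_N^{\rm var}\asymp1.$$

*Proof.* *Step 1.* By (4), all $x_n$ and $v_n$ lie in $X$. Thus $\|x_{n+1}-v_n\|\le2a_n$ and
$$\epsilon^2e_n^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+4a_n.$$
Summing this and using Lemma 2.2, we get
$$\sum_{N/2\le n\le N}e_n^2\lesssim1,\qquad\frac1N\sum_{n=1}^N\big(e_n+\|x_{n+1}-RQx_n\|\big)\lesssim N^{-2/5}.\tag{6}$$

*Step 2.* Suppose that $z\in X$ and $\eta\ge0$ satisfy $\|v_n-z\|^2\le\|x_n-z\|^2+\eta$ for all $n$. Put $s_n=\|x_n-z\|^2$. From $x_{n+1}=v_n+a_ng(v_n)$ and (3),
$$s_{n+1}-s_n\le2a_n\langle g(z),x_{n+1}-z\rangle-2(1-b)a_ns_{n+1}+\eta+O(a_n^2).$$
Divide by $a_n$ and sum over $n<N$, using $1/a_{n+1}-1/a_n=1/c$. Jensen's inequality gives
$$\frac1c\|x_N-z\|^2+\Big(2(1-b)-\frac1c\Big)\|\bar x_N-z\|^2\le2\langle g(z),\bar x_N-z\rangle+O(N^{-1/2}+N\eta).\tag{7}$$
Both coefficients on the left are positive.

*Step 3.* We show that every weak cluster point $z$ of $(\bar x_N)$ lies in $\Omega$. Along a further subsequence, the means of $Qx_n$ converge weakly to some $z'$.

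The mapping $(x,y)\mapsto(Ry,Qx)$ is nonexpansive on $X\times\{y\in C:\|y-Qp\|\le1\}$. Apply Lemma 2.4 to it with $d=0$ and
$$\xi=(x_\tau,Qx_{\tau'}),\qquad\xi'=(x_{\tau'+1},Qx_\tau),$$
where $\tau,\tau'$ are independent and uniform on $\{1,\dots,N\}$. By (6) and the demiclosedness principle, $z'=Qz$ and $z=Rz'$.

Let $T$ be $J_1$ or one of the $T_i$. Along any sequence of indices with $e_n\to0$, every weak cluster point of $x_n$ lies in $Fix(T)$. Suppose that $Fix(T)\subset\{x:\langle h,x\rangle\le s\}$. Then for each $\eta>0$ there is $M$ with
$$\langle h,x_n\rangle\le s+\eta+Me_n\quad\text{for all }n,$$
since otherwise we would obtain such a cluster point outside the half-space. Averaging and using (6) gives $\langle h,z\rangle\le s$. As $Fix(T)$ is closed and convex, $z\in Fix(T)$. The same argument for $Qx_n$ gives $z'\in Fix(S_i)$. Hence $z\in\Omega$.

*Step 4.* The contraction $P_\Omega f$ preserves $X$, so $q\in X$. By Step 3, $\limsup\langle g(q),\bar x_N-q\rangle\le0$. Now (7), with $z=q$ and $\eta=0$, gives $x_N\to q$. Lemma 2.2 shows that $\rho(x_N)\to0$ and that $\rho\lesssim1$ on $X$. The lower bound is Example 4.3. □

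**Theorem 3.2.** *For $\kappa$-strictly pseudo-nonspreading families,*
$$E_N^{\rm var}\asymp(\log\log N)^{-\sigma},\qquad E_N^{\rm const}\asymp(\log N)^{-\sigma}.$$

*Proof.* *Step 1. Variable coefficients.* This step applies to both strict classes. Let $L$ be the largest integer with $2^{6\cdot14^{2L}}\le N$, so that $L\asymp\log\log N$. For $1\le j\le L$ put
$$\delta_j=2^{-14^{L+j}},\qquad X_j=\overline{\operatorname{conv}}\{x\in X:\rho(x)\le\delta_j\}.$$
Lemma 2.4 with $\xi'=\xi$, together with Lemma 2.2, shows that $\rho\lesssim\delta_j^{1/2}$ on $X_j$. Lemma 2.4 with $\xi=x_\tau$, $\xi'=x_{\tau+1}$ and $W=W_0$, together with (6), gives
$$\rho(\bar x_n)\lesssim n^{-1/5}.\tag{8}$$

Let $z_j$ be the fixed point of $P_{X_j}f$. Since the sets decrease, $\langle g(z_i),z_i-z_j\rangle\ge0$ for $i<j$. Put $t=L^{-\sigma}$. Lemma 2.5 provides $j<L$ with
$$\|z_j-z_{j+1}\|^2+\langle g(z_j),z_j-z_{j+1}\rangle\lesssim t^2.$$
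Take $z=z_{j+1}$ and $n=\delta_j^{-6}\le N$. For large $L$, (8) implies $\bar x_n\in X_j$. Therefore
$$\begin{aligned}\langle g(z),\bar x_n-z\rangle&=\langle g(z_j),\bar x_n-z_j\rangle+\langle g(z_j),z_j-z\rangle+\langle g(z)-g(z_j),\bar x_n-z\rangle\\&\le O\big(t^2+t\|\bar x_n-z\|\big).\end{aligned}$$
We have $\rho(z)\lesssim\delta_j^7$. By Lemma 2.2, (7) therefore holds at time $n$ with $\eta\lesssim\delta_j^7$, and its error term is $O(\delta_j)=O(t^2)$. Young's inequality gives $\|x_n-z\|\lesssim t$. Hence $\rho(x_n)\lesssim t$.

*Step 2. Constant coefficients: comparison orbits.* Now $W_n=W$, but $W$ may be discontinuous. We compare $(x_n)$ with orbits that have a frozen viscosity weight, observed at random times.

Let $K=\max\{2,2C_1/(c_1\sigma)\}$ and $h_i=K^{1-i}$. Let $L$ be the least integer with $h_L<a_N$, so that $L\asymp\log N$. Fix an integer $M\ge h_L^{-2}$. For each $i\le L$, iterate $x\mapsto Wx+h_ig(Wx)$ from $x_0$, and let $\xi_i$ be the iterate at a time chosen uniformly from $\{0,\dots,M-1\}$. Choose these times independently, and put
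$$V_i=W\xi_i,\qquad\xi_i'=V_i+h_ig(V_i),\qquad D_i=\mathbb E\|d(\xi_i)\|^2/h_i.$$
The laws of $\xi_i$ and $\xi_i'$ are within $1/M$. Hence (4) gives $D_i\lesssim1$. In Steps 2 and 3, norms and inner products of random vectors are those of $L^2$.

For $i<j$ put $P_{ij}=\langle g(V_i),V_i-V_j\rangle$. By (5), independence and (3),
$$\begin{aligned}\|V_i-V_j\|^2+c_1h_iD_i&\le\|\xi_i'-\xi_j'\|^2+C_1h_jD_j+O(1/M)\\&\le\|V_i-V_j\|^2+2(h_i-h_j)P_{ij}+C_1h_jD_j+O(h_i^2).\end{aligned}$$
Since $h_i\le2(h_i-h_j)\le2h_i$, there is a constant $C_2$ such that
$$\tilde P_{ij}:=P_{ij}+\frac{C_1}KD_j+C_2h_i\ge\frac{c_1}2D_i\ge0.$$
Apply Lemma 2.5 to the points $V_i$ and $f(V_i)$, and keep only the terms $\tilde P_{i,i+1}$ on the left. This gives
$$\frac{1-b}{4\pi}\sum_{i<L}\|V_i-V_{i+1}\|^2+2\sigma\sum_{i<L}\tilde P_{i,i+1}\le\frac{C_1}K\sum_{j\le L}D_j+O(L^{1-2\sigma}).$$
By the choice of $K$, the first term on the right is at most $\sigma\sum_{i<L}\tilde P_{i,i+1}+O(1)$. We conclude that
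$$\sum_{i<L}t_i^2\lesssim L^{1-2\sigma},\quad\text{where}\quad t_i^2=\|V_i-V_{i+1}\|^2+\tilde P_{i,i+1}+D_i+D_{i+1}+h_i.\tag{9}$$

*Step 3. Constant coefficients: the actual orbit.* For $x\in X$, let $\Phi(x,\cdot)$ be the piecewise affine function with nodes $h_i$ and values $\Phi(x,h_i)=\|x-V_i\|^2$. Put $\Phi_n=\Phi(v_n,a_n)$ and $\Phi_n'=\Phi(v_{n+1},a_n)$.

Suppose that $h_{i+1}<a_n\le h_i$. For $l\in\{i,i+1\}$, apply (5) to $x_{n+1}$ and $\xi_l$, replace $\xi_l$ by $\xi_l'$, and use (3). We obtain
$$\|v_{n+1}-V_l\|^2\le(1-2(1-b)a_n)\|v_n-V_l\|^2+2(a_n-h_l)\langle g(V_l),v_n-V_l\rangle+O(a_nt_i^2).$$
Write $a_n=\vartheta h_i+(1-\vartheta)h_{i+1}$, and combine these two inequalities with weights $\vartheta$ and $1-\vartheta$. The inner products add up to
$$2\vartheta(1-\vartheta)(h_i-h_{i+1})\big[P_{i,i+1}+\langle g(V_{i+1})-g(V_i),v_n-V_{i+1}\rangle\big].$$
This is at most $O\big(a_n(t_i^2+t_i\sqrt{\Phi_n})\big)$. By Young's inequality,
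$$\Phi_n'\le(1-(1-b)a_n)\Phi_n+O(a_nt_i^2).\tag{10}$$

On $[h_{i+1},h_i]$, the slope of $\Phi(v_{n+1},\cdot)$ is $O\big((t_i^2+t_i\sqrt{\Phi_n'})/h_i\big)$. Also $a_n-a_{n+1}\lesssim a_n^2$. Hence, if $a_{n+1}>h_{i+1}$,
$$\Phi_{n+1}\le\big(1+\tfrac{1-b}2a_n\big)\Phi_n'+O(a_nt_i^2).$$
For each $i$ there is at most one remaining $n$. For it, the bound $|\partial_a\Phi|\lesssim1/a$ gives $\Phi_{n+1}\le\Phi_n'+O(h_i)$.

The weights $a_n$ lying in any one interval $(h_{i+1},h_i]$ have sum $O(1)$. Summing the last estimates and using (9) and (10), we obtain
$$\sum_{n<N}a_n(\Phi_n+\Phi_n')\lesssim L^{1-2\sigma}.$$
Now $\|v_{n+1}-v_n\|^2\le2\Phi_n+2\Phi_n'$, and Lemma 2.2 gives
$$\rho(x_{n+1})\lesssim e_{n+1}+a_n+\|v_{n+1}-v_n\|.$$
Summing (6) over dyadic intervals gives $\sum a_ne_{n+1}^2\lesssim1$. Thus
$$\sum_{n<N}a_n\rho(x_{n+1})^2\lesssim(\log N)^{1-2\sigma}.$$
Since $\sum_{n<N}a_n\asymp\log N$, the upper bound follows. The lower bounds are Examples 4.5 and 4.6. □

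**Theorem 3.3.** *For $\kappa$-strictly pseudo-contractive families,*
$$E_N^{\rm var}\asymp(\log\log N)^{-\sigma},\qquad E_N^{\rm const}\asymp N^{-1/2}.$$

*Proof.* The first upper bound is Step 1 of the preceding proof. For constant coefficients, $W$ is nonexpansive. So $s_n=\|x_{n+1}-x_n\|$ satisfies
$$s_{n+1}\le(1-(1-b)a_n)s_n+O(a_n^2),$$
and Lemma 2.3 gives $s_n\lesssim(n+1)^{-1/2}$. By (6), some $n\in[N/2,N]$ has $e_n\lesssim N^{-1/2}$. For this $n$ we have $\rho(x_n)\lesssim e_n+s_n+a_n\lesssim N^{-1/2}$. The lower bounds are Examples 4.4 and 4.6. □

## 4. Application

We now apply (2) to examples that attain the bounds. In all of them
$$C=\mathcal H,\quad\Upsilon=0,\quad T_i=Q=I,\quad S_i=S,\quad\Lambda_{n,i}=\lambda_n/m\ \ (i\ge1),\quad p=0,$$
and $R$ is a linear isometry. Hence
$$W_n=R(I-\lambda_n(I-S)),\qquad\rho(x)\ge\|x-Sx\|+\|x-Rx\|.$$
Every $\lambda_n\in[m\epsilon,1-\kappa-\epsilon]$ is allowed by (A2). Fix distinct $\lambda_0,\lambda_1$ in this interval, and write $\lambda=\lambda_0$. Constants may depend on this choice. We set $\operatorname{sgn}0=1$.

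The first lemma locates the iterates, and the second supplies the contraction.

**Lemma 4.1.** *Let $U_n=U_{n+2}$ be linear nonexpansive operators, and let $x_{n+1}=U_nx_n+a_ng(U_nx_n)$. For $z\in\mathcal H$ put*
$$\Gamma_0=0,\qquad\Gamma_{k+1}=U_k\Gamma_k+g(z),\qquad A_n=\max_{k\le n}\frac{\|\Gamma_k\|}{\sqrt{k+1}}.$$
*Then*
$$\|x_n-z\|\lesssim\frac{\|x_0-z\|+A_n}{\sqrt{n+1}}+\|z-U_0z\|+n\|z-U_1U_0z\|.$$

*Proof.* Let $z^k=z$ for even $k$ and $z^k=U_0z$ for odd $k$. Put $y_k=z^k+a_k\Gamma_k$. The mapping $F_k=U_k+a_k\,g\circ U_k$ is a $(1-(1-b)a_k)$-contraction, and
$$F_k(y_k)-y_{k+1}=(U_kz^k-z^{k+1})+a_k\big(g(U_ky_k)-g(z)\big)+(a_k-a_{k+1})\Gamma_{k+1}.$$
For $k<n$ this has norm $O\big(\|z-U_1U_0z\|+a_k\|z-U_0z\|+A_n(k+1)^{-3/2}\big)$. Apply Lemma 2.3 to $\|x_k-y_k\|$. □

Put $b'=\sqrt{1-b^2}$ and $s=\frac12-\sigma$, and write $(1-\zeta)^{s-1}=\sum_{l\ge0}\nu_l\zeta^l$. Then $0<\nu_l\le\nu_0=1$ and $\nu_l\asymp(l+1)^{-s}$. In particular, $\sum\nu_l^2=\infty$.

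**Lemma 4.2.** *For each $L\ge1$ there are $t\asymp L^{-\sigma}$, an affine $b$-Lipschitz mapping $f_0$ of the real space $\ell^2(\{0,1,\dots\})$, and points $z_0,\dots,z_L$ with the following properties.*

1. *$\|z_0\|,\|f_0(0)\|\le(1-b)/2$, and $\|z_j-z_{j+1}\|\le2t$.*
2. *All coordinates of $z_j$ have modulus at most $t$. They vanish for $i<j$, and $z_j(j+l)=t\nu_l$ for $0\le l\le L$.*
3. *The $i$-th coordinate of $f_0(z_j)-z_j$ is $tb'\nu_{j-1-i}$ for $i<j$, and is zero for $i\ge j$.*

*Proof.* Identify sequences with power series in $\zeta=e^{\mathrm i\theta}$, where $0<\theta<2\pi$. Let $G$ be multiplication by $\varphi=b'e^{\mathrm is(\pi-\theta)}$, followed by deletion of the negative powers. The Fourier coefficients of $\varphi$ are real. Since $\cos\pi s=b'$, we have $|1-\varphi|\le b$, so $\|I-G\|\le b$. Define
$$z_j=t(1-\zeta)^s(\zeta^j+\dots+\zeta^{2L})=t(1-\zeta)^{s-1}(\zeta^j-\zeta^{2L+1}),\qquad f_0(x)=x+G(z_0-x).$$
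Property 2 is immediate. Moreover,
$$\|z_0\|^2\lesssim t^2\int_0^\pi\theta^{2s-2}\min\{1,L\theta\}^2\,d\theta\lesssim t^2L^{2\sigma}.$$
Property 1 therefore holds when $t$ is a small constant multiple of $L^{-\sigma}$. Finally, $\varphi\cdot(1-\zeta)^s=b'(1-\bar\zeta)^s$. Hence
$$\varphi\cdot(z_0-z_j)=tb'(1-\bar\zeta)^{s-1}(\zeta^{j-1}-\zeta^{-1}),$$
which gives property 3. □

**Example 4.3** (demicontractive, $\lambda_n=\lambda$). Let $\mathcal H=\mathbb R^2$ and $R(\phi,\psi)=(\phi,-\psi)$. Take $f\equiv(1-b,0)$ and $x_0=\frac{1-b}2(1,1)$. With $h=(1-a_0)\lambda(1-b)/2$, define $P(0)=0$ and
$$P(\phi,\psi)=\min\Big\{1,\frac{|\psi|}{h\|(\phi,\psi)\|}\Big\}\,\frac{\phi+|\psi|}2\,(1,\operatorname{sgn}\psi).$$
This mapping is Lipschitz, and $\|Px\|\le\|x\|$. For $0<\delta<1$, the mapping $S=(1-\delta)P$ is therefore $0$-demicontractive with $Fix(S)=\{0\}$, and $I-S$ is demiclosed.

First run the algorithm with $\delta=0$. By induction, the iterates $(\phi_n,\psi_n)$ stay in the unit ball and satisfy
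$$\phi_n+|\psi_n|=1-b,\qquad|\psi_n|\ge h.$$
Indeed, at such a point $Px_n=\frac{1-b}2(1,\operatorname{sgn}\psi_n)$, so the next iterate has the same properties. The first $N$ iterates depend continuously on $\delta$. For small $\delta>0$ we thus get $\rho(x_n)\ge2|\psi_n|\ge h$ for all $n\le N$.

**Example 4.4** (strictly pseudo-contractive, $\lambda_n=\lambda$). Let $\mathcal H=\mathbb C$, $\theta=1/(2N)$ and $\omega=\theta+\mathrm i\sqrt{\theta-\theta^2}$. Multiplication by $1-\omega$ defines a nonexpansive $S$. Choose the rotation $R$ so that $W$ is multiplication by $|1-\lambda\omega|\ge1-\theta$.

With $f\equiv x_0=1-b$, induction gives $x_n\ge(1-b)(1-\theta)^n\ge(1-b)/2$ for $n\le N$. Hence $\rho(x_n)\ge|\omega|x_n\gtrsim N^{-1/2}$.

**Example 4.5** (strictly pseudo-nonspreading, $\lambda_n=\lambda$). Regard $\mathcal H=\mathbb R\oplus\ell^2(\mathbb C)\oplus\ell^2(\mathbb C)$ as a real space, with points $x=(\tau,\phi,\psi)$. Put $\theta_i=2^{-i-1}$ and $\omega_i=\theta_i+\mathrm i\sqrt{\theta_i-\theta_i^2}$. Define $S=I-B$, where
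$$Bx=\Big(0,\ \big(\omega_i\phi(i)\big)_i,\ \big(\theta_i\big[\psi(i)+\tfrac12\operatorname{sgn}(\tau)\phi(i)\big]\big)_i\Big).$$

We claim that (1) holds with $\chi=1$ and $\kappa=0$, and hence for every $\kappa$. This amounts to
$$2\langle\Delta x,\Delta B\rangle-\|\Delta B\|^2+2\langle Bx,Bx'\rangle\ge0.$$
Fix a coordinate $i$ and omit it from the notation. Since $\operatorname{Re}\omega=|\omega|^2=\theta$, the $\phi$-part contributes exactly $\theta(|\phi|^2+|\phi'|^2)$. Put $o=\frac12\operatorname{sgn}(\tau)\phi$ and $Z=\Delta\psi+\Delta o$. Using $2\langle y,y'\rangle\ge-\frac12|y-y'|^2$, the $\psi$-part contributes at least
$$2\theta\langle Z-\Delta o,Z\rangle-\tfrac32\theta^2|Z|^2\ge-\theta|\Delta o|^2\ge-\tfrac\theta2(|\phi|^2+|\phi'|^2).$$
This proves the claim.

Let $R$ change the signs of $\tau$ and $\psi$, and let it rotate each $\phi(i)$ so that $W$ multiplies $\phi(i)$ by $\varrho_i=|1-\lambda\omega_i|$. Note that $1-\varrho_i\asymp2^{-i}$. Apply Lemma 4.2 with $L=\lceil\log_2N\rceil$, and take
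$$f(x)=(0,f_0(\operatorname{Re}\phi),0),\qquad x_0=(\tfrac12,z_0,0).$$
Then $\operatorname{sgn}\tau_n=(-1)^n$. The component $\phi_n$ is real and follows the recursion of Lemma 4.1, with contraction $f_0$ and $U_n=\operatorname{diag}(\varrho_i)$.

Let $1\le n\le N$ and $2^j\le n<2^{j+1}$. Use Lemma 4.1 with $z=z_j$. The vector $\Gamma_k$ is supported on $i<j$, and
$$|\Gamma_k(i)|^2\lesssim t^2\min\{k,2^i\}^2\le t^2k2^i.$$
Hence $A_n\lesssim t2^{j/2}$. Also $\|z_0-z_j\|\le2jt$, and both displacements of $z_j$ in that lemma are $O(t2^{-j})$. It follows that $\|\phi_k-z_j\|\lesssim t\sqrt{n/(k+1)}$ for $k\le n$. Therefore
$$\frac1n\sum_{k<n}\|\phi_k-z_j\|\lesssim t.\tag{11}$$

Solving the recursion for the last component gives
$$\frac{2(-1)^{n+1}}{\lambda\theta_in}\psi_n(i)=\frac1n\sum_{k<n}\pi_{k,i}\,\phi_k(i),\qquad\pi_{k,i}=(1-\lambda\theta_i)^{n-1-k}\prod_{l=k}^{n-1}(1-a_l).$$
We have $0\le\pi_{k,i}\le1$. For $i\ge j$ we have $n\theta_i\le1$, so $\sum_k\pi_{k,i}\gtrsim n$.

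Restrict this vector to $j\le i\le j+M$, where $M\le L$. By (11) and Lemma 4.2, its norm is at least
$$c_3t\Big(\sum_{l\le M}\nu_l^2\Big)^{1/2}-C_3t,$$
with constants $c_3,C_3>0$ independent of $M$. Fix $M$ so that this is at least $t$. On these coordinates $n\theta_i\ge2^{-M-1}$. Consequently
$$\rho(x_n)\ge2\|\psi_n\|\gtrsim t\asymp(\log N)^{-\sigma}.$$
Finally, $\rho(x_0)\ge1$.

**Example 4.6** (both strict classes, $\lambda_{n+2}=\lambda_n$). We first work in $\ell^2(\mathbb R^3)$. Let $A\ge1$ and $\delta_i=\exp(-2^iA)$. The constants below do not depend on $A$. Write $[\omega]$ for the operator $x\mapsto\omega\times x$, and take $\omega=(1,1,0)$. On the $i$-th block define
$$S=\big((1+\delta_i^2)I-\delta_i[\omega]\big)^{-1},\qquad R=\operatorname{diag}(1,-1,-1).$$
The mapping $S$ is the resolvent of a monotone linear operator, so it is firmly nonexpansive. It is thus both nonexpansive and nonspreading, and belongs to both strict classes.

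Apply Lemma 4.2 with $L=\lceil\log_2\log N\rceil$. Let $f$ act as $f_0$ on the sequence of first coordinates of the blocks, and let it set the other coordinates to zero. Let $x_0$ have first coordinates $z_0$ and other coordinates zero.

Since $fR=Rf=f$, the sequence $\tilde x_n=R^nx_n$ follows the recursion of Lemma 4.1 with $U_n=R^n(I-\lambda_n(I-S))R^n$. On block $i$,
$$\|U_n\|\le1-\tfrac12\lambda_n\delta_i^2,\qquad U_n=I+O(\delta_i),\qquad U_1U_0=I+\delta_i[\omega^*]+O(\delta_i^2),\tag{12}$$
where
$$\omega^*=\lambda_0\omega+\lambda_1R\omega=(\lambda_0+\lambda_1)(1,\vartheta,0),\qquad\vartheta=\frac{\lambda_0-\lambda_1}{\lambda_0+\lambda_1}\ne0.$$
The axis $\omega^*$ is not fixed by $R$, and we show that the iterates stay near it for a long time.

Fix $j<L$, and put $\delta=\delta_j$ and $\varsigma=b'/(b'+\vartheta^2)$. Let $z$ have first coordinates $\varsigma z_j+(1-\varsigma)z_{j+1}$ and $j$-th block $\varsigma t(1,\vartheta,0)$, with all remaining coordinates zero. By Lemma 4.2, the blocks of $g(z)$ have norm $O(t)$ and vanish for $i>j$. The $j$-th block of $g(z)$ is
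$$t\big((1-\varsigma)b',-\varsigma\vartheta,0\big),$$
which is orthogonal to $\omega^*$. Since $\delta_{j+1}=\delta^2$, (12) gives
$$\|z-U_0z\|\lesssim t\delta,\qquad\|z-U_1U_0z\|\lesssim t\delta^2.$$
Also $\|x_0-z\|\lesssim(j+1)t\lesssim t\delta^{-1/2}$.

We next bound $\Gamma_k$. For $i<j$, (12) gives $\|\Gamma_k(i)\|^2\lesssim t^2k\delta_i^{-2}$, and $\sum_{i<j}\delta_i^{-2}\lesssim\delta^{-1}$.

On block $j$, put $M=\lceil2\pi/(\delta\|\omega^*\|)\rceil$. For $r\le M$, the operator $(U_1U_0)^r$ is within $O(\delta)$ of the rotation $\exp(r\delta[\omega^*])$. The $M$ rotated copies of the $j$-th block of $g(z)$ make one full turn, up to one step, so their sum is $O(t)$. Since
$$\Gamma_{2M}=\sum_{r<M}(U_1U_0)^r(U_1+I)g(z),$$
we obtain $\|\Gamma_{2M}(j)\|\lesssim t$. Periodicity and nonexpansiveness then give
$$\|\Gamma_k(j)\|\lesssim t\big(k\delta+\min\{k,\delta^{-1}\}\big).$$

Thus $A_n\lesssim t(\delta^{-1/2}+\sqrt n\,\delta)$. For $\delta^{-1.2}\le n\le\delta^{-1.8}$, Lemma 4.1 yields
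$$\|\tilde x_n-z\|\lesssim t\big((n\delta)^{-1/2}+\delta+n\delta^2\big)\lesssim t\delta^{1/10}.$$
Fix $A_0\ge1$ so large that, for $A\ge A_0$, this distance is at most $\varsigma t|\vartheta|/2$. Then
$$\|x_n-Rx_n\|=\|\tilde x_n-R\tilde x_n\|\ge\varsigma t|\vartheta|\quad\text{whenever}\quad1.2\cdot2^jA\le\log n\le1.8\cdot2^jA,\ \ j<L.$$

Take the direct sum of two copies, with $A=A_0$ and $A=1.5A_0$. Their time intervals together cover $1.2A_0\le\log n\le\log N$. Add one real coordinate on which $S=I$, $R=-I$ and $f=0$, with initial value $1/2$. It keeps $\rho(x_n)\gtrsim1$ for the boundedly many earlier indices. The resulting problem satisfies (A3), and
$$\min_{n\le N}\rho(x_n)\gtrsim t\asymp(\log\log N)^{-\sigma}.$$

This completes the proofs of Theorems 3.1–3.3.

**Remark 4.7.** The logarithmic losses come from the absence of averaging in $Q$ and $R$. Suppose that $Rw_n$ in the last line of (2) is replaced by $\frac12(x_n+Rw_n)$. The estimate leading to (6) then controls $e_n^2+\|x_n-W_nx_n\|^2$. By Lemma 2.2, the best residual becomes $O(N^{-1/2})$ in both strict classes, even for variable coefficients. For the unmodified algorithm in these classes, (8) shows that the arithmetic means of the iterates already have a polynomial rate.
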